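# Consistency in Infinite Stochastic Networks: Correction and the Growth of the Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence correction replaces a distribution on a graph by a Markov network with the same clique marginals. We determine when this can be done uniformly in the size of the graph. Graphs have bounded degree, spins are binary, and the data give every pattern on a vertex and its neighbors probability at least some $\alpha>0$.

If the graph has subexponential growth, such a Markov network exists, with a potential bounded in terms of $\alpha$ and the growth alone. For these data this solves the finite-range inverse Gibbs problem on $\mathbb Z^d$, at any temperature and without translation invariance. The growth condition is sharp. Over every graph of exponential growth there is a network of finite range with data that no bounded potential fits. On one connected graph there are data that no Markov network fits at all.

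For translation invariant data on $\mathbb Z^d$ we also prove that the Confidence Correcting Algorithm finds the local characteristics, even at a phase transition, if it is reminded of the data at a vanishing but non-summable rate. Without reminders we prove this only under a non-degeneracy condition.

KEYWORDS: Markov networks, confidence numbers, inverse problem, maximum entropy, growth of graphs, Gibbs measures.

## 0 INTRODUCTION

Von Hasseln and Martignon [9] proposed to repair inconsistent confidence numbers by running a Gibbs sampler whose conditional probabilities are recomputed from the current distribution. Their Confidence Correcting Algorithm (CCA) never changes a clique marginal. Its goal is therefore a Markov network with the clique marginals of the data. On graphs with at most eight vertices they observed that the correction is mild. Their convergence argument needs the confidence numbers to stay away from zero, which is asserted there without proof. We do not use that argument.

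We ask what happens in a large network. Can moderate confidence numbers be corrected into near certainties, merely because the graph has many vertices? On an infinite graph, is there a consistent network to converge to?

In statistical mechanics this is the inverse problem. For a finite system its solvability is classical [3, 13, 18], but the general bound on the potential grows with the size of the system [17]. The existence theorems we know in infinite volume use translation invariance, which makes the problem finite-dimensional, or expansions at low density (see [7, 11, 12, 13]). We need neither. The deciding property turns out to be the growth of balls in the graph.

Section 1 fixes the notation and describes the admissible data. Section 2 contains the main results: existence with a bound that is independent of the size (Theorem 1), networks that cannot be corrected (Theorem 2), and the resulting characterization of subexponential growth (Theorem 3). Section 3 treats the algorithm itself on the lattice (Theorem 4).

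## 1 Markov networks and their clique marginals

Let $G$ be a graph on a finite or countable set $\Lambda$, with degrees at most $\Delta$. It need not be connected. We write $N_i$ for the neighborhood of $i$ and call $N_i\cup\{i\}$ the **star** of $i$. Let $B_r(o)$ be the ball of radius $r$ about $o$, and put $V(r)=\sup_o|B_r(o)|$. The graph has **subexponential growth** if $r^{-1}\log V(r)\to0$, and exponential growth otherwise.

Configurations are elements $x$ of $\Omega=\{-1,1\}^\Lambda$. The set of nonempty cliques is $\mathcal C$, and $\chi_A=\prod_{i\in A}x_i$. The **moments** $E_\mu\chi_A$, $A\in\mathcal C$, carry the same information as the clique marginals of $\mu$. Entropy is denoted by $H$.

### 1.1 Markov networks

**Definition 1** *A probability measure on $\Omega$ is a Markov network on $G$ if, for every $i$, the conditional probability of $x_i$ given all other spins is a strictly positive function $\kappa_i(x_i\mid x_{N_i})$. These functions are its local characteristics.*

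By the theorem of Hammersley and Clifford (see [7], Chapters 1 and 2), the Markov networks are exactly the Gibbs measures of **potentials** $\theta\in\mathbb R^{\mathcal C}$. This means that for finite $F$ the conditional law of $x_F$ given the other spins is proportional to $\exp\sum_{A\cap F\ne\emptyset}\theta_A\chi_A$. In particular,

$$\kappa_i(s\mid x_{N_i})=\frac{1}{1+e^{-2sf_i(x)}},\qquad f_i=\sum_{A\ni i}\theta_A\chi_{A\setminus\{i\}}. \tag{1}$$

The $\theta_A$ are Fourier coefficients of $f_i$. So the network determines them, and

$$\max_{A\ni i}|\theta_A|\le\max_x|f_i(x)|\le\sum_{A\ni i}|\theta_A|. \tag{2}$$

Thus the potential is bounded exactly when the local characteristics are bounded away from zero.

We shall use Gibbs' inequality in the following form. For distributions $\pi>0$ and $\nu$ on a finite set,

$$H(\nu)-H(\pi)\le E_\pi\log\pi-E_\nu\log\pi. \tag{3}$$

### 1.2 Data and their correction

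**Definition 2** *A probability measure on $\Omega$ is $\alpha$-positive if every pattern on every star has probability at least $\alpha>0$. It is uniformly positive if this holds for some $\alpha$. For $\mathcal A\subset\mathcal C$, a vector $m\in\mathbb R^{\mathcal A}$ is $\delta$-interior if every $m'$ with $\sup_A|m'_A-m_A|\le\delta$ is the vector of moments on $\mathcal A$ of some probability measure.*

A Markov network whose local characteristics are at least $\beta$ is $\beta^{\Delta+1}$-positive. On a finite graph the same holds for the equilibrium of sequential updating with any confidence numbers $\ge\beta$, consistent or not. Indeed, an update can be arranged to write each of the two values with probability $\beta$ without looking at the neighbors. It suffices that the last update of every vertex of the star wrote the desired value in this way.

This equilibrium is the starting distribution $\mu_0$ of the CCA. In step $n$ the algorithm selects a vertex $i$ and redraws $x_i$ from $\mu_n(x_i\mid x_{N_i})$. The resulting law is $\mu_{n+1}$. Redrawing $x_i$ preserves the marginals on the star of $i$ and on $\Lambda\setminus\{i\}$, and every clique lies in one of these sets. Hence all clique marginals are conserved.

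**Definition 3** *A correction of $\mu$ is a Markov network with the same clique marginals as $\mu$.*

Any Markov network to which the CCA converges is a correction of $\mu_0$.

**Lemma 1** *The moments of an $\alpha$-positive measure $\mu$ are $\delta$-interior, with $\delta=2\alpha/(\Delta+1)$.*

PROOF: Let $|e_A|\le\delta$ for all $A$. Color $G$ properly with $\Delta+1$ colors, and assign every clique to one of its vertices. For a pattern $\xi$ on the star of $i$ put

$$u_i(\xi)=(\Delta+1)\,2^{-|N_i|-1}\sum_{A\text{ assigned to }i}e_A\chi_A(\xi).$$

Then $|u_i|\le\alpha$, and $u_i$ changes sign when $\xi_i$ is flipped.

Draw $x$ from $\mu$ and choose a color uniformly. Flip each vertex $i$ of that color with probability $\max(-u_i(\xi),0)/\mu(\xi)$, where $\xi$ is the pattern of $x$ on its star. This star contains no other vertex of the same color. So, given the color, its law changes by exactly $u_i$. The moment of a clique containing $i$ then changes by $(\Delta+1)e_A$ if the clique is assigned to $i$, and otherwise by zero. Cliques that avoid the color are unaffected. Averaging over the colors, each moment changes by $e_A$. $\square$

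## 2 CONSISTENCY AND THE GROWTH OF THE GRAPH

### 2.1 A bound that does not depend on the size

We allow any family $\mathcal A\subset\mathcal C$. Taking vertices and edges only gives the inverse problem for pair potentials.

**Theorem 1** *Let $m\in\mathbb R^{\mathcal A}$ be $\delta$-interior, and suppose that*

$$K(o)=\sum_{r\ge1}\Big(1+\frac\delta2\Big)^{-r}|B_r(o)|$$

*is finite for every vertex $o$. Then there is a Markov network with moments $m$ on $\mathcal A$ whose potential vanishes outside $\mathcal A$ and satisfies*

$$\sum_{A\ni o}|\theta_A|\le K(o)\qquad\text{for all }o. \tag{4}$$

PROOF: First let $G$ be finite. An interior point of the set of moment vectors is the moment vector of exactly one distribution $\pi\propto\exp\sum_{A\in\mathcal A}\theta_A\chi_A$ ([18], Proposition 3.2 and Theorem 3.3). Let $\pi$ belong to $m$. Choose a measure $\rho$ with moments $m_A+\delta\,\mathrm{sgn}\,\theta_A$.

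Fix $o$ and write $B=B_r(o)$ and $t_r=\sum_{A\subset B_r(o)}|\theta_A|$. We compare $\pi$ with the product $\nu=\rho_B\otimes\pi_{\Lambda\setminus B}$ of two marginals. Its entropy satisfies

$$H(\nu)\ge H(\pi_{\Lambda\setminus B})\ge H(\pi)-|B|\log2.$$

Now consider $E_\nu\log\pi-E_\pi\log\pi$. The cliques inside $B$ contribute $\delta t_r$, and those disjoint from $B$ contribute nothing. The remaining cliques lie in $B_{r+1}(o)$ but not in $B$, so they contribute at least $-2(t_{r+1}-t_r)$. By (3),

$$\delta t_r\le|B_r(o)|\log2+2(t_{r+1}-t_r). \tag{5}$$

We add $2t_r$ to both sides, as in Widman's hole-filling device for elliptic systems [19]. With $\gamma=2/(2+\delta)$ this gives

$$t_r\le\gamma|B_r(o)|+\gamma t_{r+1}.$$

The sequence $t_r$ is bounded because $G$ is finite. Iteration yields $t_1\le K(o)$, and (4) follows.

For infinite $G$, take finite sets $\Lambda_n\uparrow\Lambda$ and apply this to the induced graphs. Their balls are no larger than those of $G$, and the restrictions of $m$ are $\delta$-interior. Extend the resulting measures $\pi_n$ by constant spins. By compactness and (4), along a subsequence $\pi_n$ converges weakly to some $\nu$, and every coefficient $\theta^n_A$ converges to some $\theta_A$. Then $\nu$ has moments $m$, and $\theta$ satisfies (4).

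For a finite set $F\supset N_i$ with $i\notin F$, and large $n$, we have

$$\pi_n(x_i=s,\ x_F=\xi)=\kappa_i^n(s\mid\xi_{N_i})\,\pi_n(x_F=\xi),$$

where $\kappa^n_i$ is given by (1) for $\theta^n$. This identity passes to the limit. Hence $\nu$ is a Markov network with potential $\theta$. $\square$

For a graph of fixed finite range on $\mathbb Z^d$ the bound is $O(\delta^{-d-1})$. Subexponential growth makes $\sup_oK(o)$ finite for every $\delta$. Together with Section 1.2, this extends to infinite graphs the classical description of the moments of an exponential family.

**Corollary 1** *Let $G$ have subexponential growth. For $m\in\mathbb R^{\mathcal A}$ the following are equivalent:*

1. *$m$ is the moment vector of a Gibbs measure of a bounded potential supported on $\mathcal A$;*
2. *$m$ is the moment vector of a uniformly positive measure;*
3. *$m$ is $\delta$-interior for some $\delta>0$.*

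On finite graphs we also obtain stability.

**Corollary 2** *Let $G$ be finite and put $\beta'=(1+\exp(2\max_oK(o)))^{-1}$. The network of Theorem 1 has local characteristics at least $\beta'$. The potentials of two $\delta$-interior vectors satisfy*

$$\|\theta-\theta'\|_2\le(\Delta+1)(2\beta')^{-\Delta-1}\|m-m'\|_2.$$

PROOF: The first claim follows from (1), (2) and (4). The segment from $m$ to $m'$ consists of $\delta$-interior vectors, and the Jacobian of $\theta\mapsto m$ is the covariance matrix of the $\chi_A$. It remains to bound this matrix from below, for which we use a standard argument (compare [15]).

Condition on the spins outside a color class $I$. Then $\sum_Av_A\chi_A$ is a constant plus $\sum_{i\in I}x_il_i$, where $l_i=\sum_{A\ni i}v_A\chi_{A\setminus\{i\}}$. The $x_i$ are conditionally independent, with variances at least $2\beta'$. Parseval's identity gives $El_i^2\ge(2\beta')^\Delta\sum_{A\ni i}v_A^2$. Averaging over the colors, the variance of $\sum_Av_A\chi_A$ is at least $(2\beta')^{\Delta+1}\|v\|_2^2/(\Delta+1)$. $\square$

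In particular, consider the finite subgraphs of a fixed graph of subexponential growth. Confidence numbers that are at least $\beta$ are corrected into numbers that are at least some $\beta'>0$, and $\beta'$ is the same for all these subgraphs.

### 2.2 Networks that cannot be corrected

The bound (4) is a discounted count of the vertices around $o$. We now construct networks in which such a count is also a lower bound.

The idea is to hide a quantity $z_v$ at each vertex $v$ of a tree, in such a way that no clique determines it. Entropy favors large values, but the marginals allow a child only about half the value of its parent. A single edge at the root must then hold back the whole tree. The encoding of linear constraints in marginals is in the spirit of [5], and the mechanism resembles Gale's planning problem without an optimum [6].

We use vertices with $2^j$ states and graphs without triangles. Replace each such vertex by $j$ mutually adjacent spins, and join all spins of adjacent vertices. Every clique then lies within a former edge, so prescribing clique marginals amounts to prescribing edge marginals.

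All one-vertex marginals will be uniform. The law of a pair of spins $(a,b)$ is then determined by $Pr(a\ne b)$. Fix $\eta=1/1000$.

**The link.** It connects a pair of spins $(a,b)$ to a pair $(a',b')$. It uses two further spins $c,c'$, a vertex $W=(k,s)$ with $k\in\{1,2,3,4\}$ and $s=\pm1$, and two vertices $X,Y$ with 16 states. We join

- $X$ to each of $W,a,a',c$;
- $Y$ to each of $W,b,b',c'$;
- $c$ to $c'$.

The intended relations are $X=(W,a)$, $Y=(W,b)$, and

| | $a'$ | $b'$ | $c$ | $c'$ |
|---|---|---|---|---|
| $k=1$ | $a$ | $b$ | $a$ | $b$ |
| $k=2$ | $s$ | $s$ | $a$ | $-b$ |
| $k=3,4$ | $s$ | $s$ | $s$ | $s$ |

They say that each neighbor of $X$ is a given function of $X$, and likewise for $Y$. So there are eight relations, each on one edge.

Let $\sigma_0$ be the law under which these relations hold, $(W,a)$ is uniform and $b=a$. Put $\sigma=(1-\eta)\sigma_0+\eta\cdot\text{uniform}$. A law on the link is **admissible** if it has the edge marginals of $\sigma$. Let $D$ be the convex set of all points

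$$(z,z')=\big(Pr(a\ne b),\,Pr(a'\ne b')\big)$$

that arise from admissible laws. The law $\sigma$ itself gives $z=z'=\eta/2$.

**Lemma 2** $\{0\le z'\le z/2\le1/4\}\ \subset\ D\ \subset\ \{z'\le z/2+13\eta\}$.

PROOF: When the eight relations hold, the table gives

$$2\cdot1_{a'\ne b'}\le1_{a\ne b}+1_{c\ne c'}-1_{k=2}.$$

Under an admissible law they fail with probability at most $8\eta$, and then the left side exceeds the right by at most 3. Also $Pr(c\ne c')=(1+\eta)/4$ and $Pr(k=2)=1/4$. Hence $2z'\le z+\eta/4+24\eta$, which gives the second inclusion.

For the first, put $y_1=y_2=z'$ and $y_3=y_4=z/2-z'$. These numbers lie in $[0,1/4]$. Take $(W,a)$ uniform, let $b=-a$ with conditional probability $4y_k$ and $b=a$ otherwise, and impose the relations. Then $(W,b)$ is uniform and $Pr(c\ne c')=y_1+1/4-y_2=1/4$. So this law has the edge marginals of $\sigma_0$, and it gives the point $(z,z')$.

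The same point arises from a law with uniform edge marginals: take the two pairs and the five other vertices independent. The mixture of these two laws with weights $1-\eta$ and $\eta$ is admissible. $\square$

Let $\Phi(z,z')$ be the largest conditional entropy of the seven vertices $W,X,Y,c,c',a',b'$ given $(a,b)$, among admissible laws with the point $(z,z')$. Conditional entropy is concave, so $\Phi$ is concave on $D$. Moreover $0\le\Phi\le15\log2<11$.

Suppose $(z,z')\in D$ and $z\le1/16$. By Lemma 2, $z'\le1/16$, and both $(z+\frac14,z'+\frac1{12})$ and $(z+\frac14,z')$ lie in $D$. Concavity gives, for $0\le t\le1$,

$$\Phi\big(z+\tfrac t4,\,z'+\tfrac t{12}\big)\ge\Phi(z,z')-11t,\qquad \Phi\big(z+\tfrac t4,\,z'\big)\ge\Phi(z,z')-11t. \tag{6}$$

**The load.** This is one spin $e$ joined to $a$ and $b$. We prescribe $E[ea]=2\zeta$ and $E[eb]=0$, where $\zeta=\eta/4$. Equivalently,

$$E[ea\,1_{a=b}]=E[ea\,1_{a\ne b}]=\zeta.$$

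This is possible exactly when $z=Pr(a\ne b)$ lies in $[\zeta,1-\zeta]$. Let $\varphi(u)$ be the entropy of a spin with mean $u$. Then

$$H(e\mid a,b)\le H(ea\mid ab)=g(z):=z\,\varphi\Big(\frac\zeta z\Big)+(1-z)\,\varphi\Big(\frac\zeta{1-z}\Big).$$

Equality holds when $ea$ is drawn depending on the product $ab$ only. Since $\varphi''<0$, the function $g$ is strictly concave. It is also symmetric about $1/2$. Therefore $g'\ge g'(1/3)>0$ on $(\zeta,1/3]$.

**The network.** Let $T$ be a tree with root $o$ in which every vertex has at most $q$ children. Write $|v|$ for the depth of $v$ and $v^-$ for its parent. Choose an integer $\ell$ with

$$\ell\,g'(1/3)/4\ge11q+1.$$

The graph $G_T$ has a pair $(a_v,b_v)$ for each $v\in T$. For each $v\ne o$ it has a link from the pair of $v^-$ to the pair of $v$, and $\ell$ loads on the pair of $v$. Finally it has the **root edge** $a_ob_o$. This graph is connected and has no triangles, and its degrees are bounded in terms of $q$.

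The data $\mu_T$ are generated from the root outwards. Take $Pr(a_o\ne b_o)=\eta/2$. Draw each link from $\sigma$, conditionally on its first pair. Draw each load from the kernel that attains $g(\eta/2)$. Every pair then disagrees with probability $\eta/2$, so all edges have the prescribed marginals. The two kernels are strictly positive, and a star meets a bounded number of links and loads. Hence $\mu_T$ is $\alpha$-positive, with $\alpha$ depending only on $q$.

**Proposition 1** *Let $U$ be a finite set that is either all of $T$, or what remains of $T$ after deleting a vertex $w\ne o$ and its descendants. In every correction $\nu$ of $\mu_T$, the coefficient $\theta_*$ of the root edge satisfies*

$$\theta_*\ge2\sum_{v\in U\setminus\{o\}}3^{-|v|}-22q.$$

PROOF: Put $U'=U$ in the first case and $U'=U\cup\{w\}$ in the second. Let $\Lambda'$ consist of the root pair and, for each $v\in U'\setminus\{o\}$, the link leading to $v$ and the loads of $v$. Let $\pi$ be the marginal of $\nu$ on $\Lambda'$.

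Only $a_w$ and $b_w$ can have neighbors outside $\Lambda'$. Since $\nu$ is a Gibbs measure, it follows that

$$\log\pi=\sum_{A\subset\Lambda'}\theta_A\chi_A+\psi, \tag{7}$$

where $\psi$ is a constant in the first case and a function of $(a_w,b_w)$ in the second.

Put $z_v=\nu(a_v\ne b_v)$. Since $z_o=\eta/2$, Lemma 2 gives $z_v\le1/16$ for all $v$. By the chain rule,

$$H(\pi)\le H(a_o,b_o)+\sum_{v\in U'\setminus\{o\}}\big[\Phi(z_{v^-},z_v)+\ell g(z_v)\big]. \tag{8}$$

Now put $\tilde z_v=z_v+3^{-|v|}/4$ for $v\in U$, and $\tilde z_w=z_w$. These values lie in $[\zeta,1/3]$, and $(\tilde z_{v^-},\tilde z_v)\in D$ by the discussion before (6). Build a law $\tilde\pi$ on $\Lambda'$ from the root outwards, using the maximizing kernels for these values. It satisfies (8), written for $\tilde z$, with equality.

We compare the two entropies term by term.

- The entropy of the root pair has increased.
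- By (6), the links leaving $v\in U$ lose at most $11q\,3^{-|v|}$ in total.
- The loads of $v\in U\setminus\{o\}$ gain at least $(11q+1)3^{-|v|}$.

Thus

$$H(\tilde\pi)-H(\pi)\ge\sum_{v\in U\setminus\{o\}}3^{-|v|}-11q.$$

All terms of (7) have the same expectation under $\pi$ and $\tilde\pi$, except that $E[a_ob_o]$ has dropped by $1/2$. So (3) gives $H(\tilde\pi)-H(\pi)\le\theta_*/2$. $\square$

**Theorem 2**

1. *For every $\varepsilon\in(0,1)$ there are $\Delta$ and $\alpha,c>0$ with the following property. For arbitrarily large $N$, some connected graph with $N$ vertices and degrees at most $\Delta$ carries an $\alpha$-positive measure whose correction has a local characteristic with a value below $\exp(-cN^{1-\varepsilon})$.*
2. *Some connected infinite graph of bounded degree carries a uniformly positive measure that has no correction.*

PROOF: For 1, choose $q$ with $q^\varepsilon\ge3$, and let $T$ be the complete $q$-ary tree of depth $n$. Then $N=O(q^n)$ and $\theta_*\ge2(q/3)^n-22q$. Apply (1) and (2).

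For 2, take a ray $o=w_0,w_1,\dots$ and attach to each $w_n$ a complete 9-ary tree of depth $n$, rooted at $w_n$. Its $9^n$ leaves have depth $2n$, so they contribute 1 to the sum in Proposition 1. Deleting $w_{n+1}$ and its descendants leaves a finite set. Hence a correction would have $\theta_*\ge2n-220$ for every $n$. $\square$

Part 1 is nearly optimal, since (5) with a large radius gives $\sum_A|\theta_A|\le N\log2/\delta$ on every connected finite graph. Part 2 shows that the CCA can fail on an infinite graph. Started from this measure, it has no Markov network among its weak limit points, whatever the selection probability. The same holds for every procedure that conserves clique marginals.

### 2.3 The characterization

On a tree, the Markov chain with the given edge marginals is always a correction, and its potential is bounded for uniformly positive data. To obtain a criterion that depends on the geometry and not on the particular edges, we allow several spins at each site and interactions of any finite range.

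**Definition 4** *A graph $G'$ is a network over $G$ if there are a number $L$ and a map from the vertices of $G'$ to those of $G$ such that every fiber has at most $L$ elements and adjacent vertices have images at distance at most $L$.*

**Theorem 3** *For a graph $G$ of bounded degree the following are equivalent:*

1. *$G$ has subexponential growth;*
2. *on every network over $G$, every uniformly positive measure has a correction with bounded potential.*

PROOF: A ball of radius $r$ in a network over $G$ has at most $L\,V(Lr)$ vertices. So 1 implies 2 by Corollary 1.

Suppose 1 fails. Since $V$ is submultiplicative, there is $c>0$ with $V(r)\ge e^{2cr}$ for all $r$.

We claim that for each $r\ge1$, infinitely many vertices $o$ satisfy $|B_r(o)|\ge e^{cr}$. Suppose only $p$ of them do. Every vertex of a ball of radius $kr$ is reached from the center by $j\le k$ jumps of length at most $r$ through distinct vertices. Along any such sequence, the numbers of available jumps have product at most $V(r)^pe^{crj}$. This bound therefore also applies to the number of sequences with $j$ jumps. Hence $V(kr)\le(k+1)V(r)^pe^{ckr}$, which is false for large $k$.

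Choose an integer $R$ with $e^{cR}\ge4$. By the claim there are pairwise disjoint balls $B_{Rn}(o_n)$, $n\ge1$, with at least $4^n$ vertices each. Make the $n$-th ball into a tree $T_n$ with root $o_n$. The parent of a vertex lies $R$ steps further along a geodesic to $o_n$, or is $o_n$ if that is nearer. Then $T_n$ has depth at most $n$, and each vertex has at most $q=V(R)$ children.

The disjoint union of the graphs $G_{T_n}$ is a network over $G$: send to $v$ its pair, its loads, and the other new spins of the link leading to it. The product of the measures $\mu_{T_n}$ is uniformly positive. Any correction of it restricts to a correction on each component. By Proposition 1, the $n$-th root edge has coefficient at least $2(4^n-1)3^{-n}-22q$. So the potential is unbounded. $\square$

Amenability is thus not the criterion. Statement 2 holds for Cayley graphs of intermediate growth, and fails for amenable groups of exponential growth such as the lamplighter group.

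## 3 The Confidence Correcting Algorithm on the Lattice

Let $G$ now be a translation invariant graph on $\mathbb Z^d$, and let $\mu_0$ be translation invariant and $\alpha$-positive. Fix $L$ so large that no two points of $I=L\mathbb Z^d$ are adjacent.

Given a table $\kappa(s\mid x_{N_0})$ of confidence numbers, let $\mathcal S_\kappa$ choose one of the $L^d$ cosets of $I$ uniformly and redraw its spins according to $\kappa$. These spins are not adjacent, so the order in which they are redrawn does not matter. Write $\kappa(\nu)$ for the table $\nu(x_0\mid x_{N_0})$. For numbers $\lambda_n\in[0,1/2]$ define

$$\kappa_n=\kappa(\mu_n),\qquad\mu_{n+1}=(1-\lambda_n)\,\mu_n\mathcal S_{\kappa_n}+\lambda_n\mu_0. \tag{9}$$

For $\lambda_n=0$ this is the CCA. We call the last term a **reminder**. It is the anchoring step of Halpern's iteration [8].

As in Section 1.2, clique marginals are conserved. Choosing the coset $I$ preserves the law on the star of 0, so all $\kappa_n$ are well defined and strictly positive.

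Related nonlinear dynamics, which conserve one-vertex marginals on finite graphs, are studied in [1, 2]. Keeping such a system away from the boundary is a persistence problem. The persistence theorems for reaction networks [4, 16] concern finitely many variables and do not apply here.

We recall two facts about the specific entropy $h$ of translation invariant measures ([7], Chapter 15). First, $h$ is affine and upper semicontinuous. Second, for a translation invariant potential of finite range, the maximizers of $h$ plus the mean of $\sum_A\theta_A\chi_A$ per site are exactly its translation invariant Gibbs measures.

Let $\mathcal M$ be the compact set of translation invariant measures with the clique marginals of $\mu_0$, and let $h^*$ be the maximum of $h$ on $\mathcal M$. The mean in the second fact is constant on $\mathcal M$. This gives:

($*$) *If $\mathcal M$ contains a Markov network, then the Markov networks in $\mathcal M$ are exactly the maximizers of $h$ on $\mathcal M$, and they share one table $\kappa^*$ of local characteristics.*

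**Theorem 4** *Let $G$ and $\mu_0$ be translation invariant on $\mathbb Z^d$, with $\mu_0$ uniformly positive. Then $\mathcal M$ contains a Markov network. Assume moreover one of the following:*

1. *$\lambda_n\to0$ and $\sum_n\lambda_n=\infty$;*
2. *$\lambda_n=0$ for all $n$, and the smallest entry of $\kappa_n$ does not tend to zero.*

*Then $\kappa_n\to\kappa^*$, $h(\mu_n)\to h^*$, and every weak limit point of $(\mu_n)$ is a correction of $\mu_0$.*

*There is $\varepsilon_0>0$, depending only on $G$ and the clique marginals, such that the algorithm without reminders satisfies 2 whenever $h(\mu_0)\ge h^*-\varepsilon_0$.*

The proof follows Holley's free energy method [10]. The additional step is to show that reminders keep the confidence numbers from degenerating.

Let $\nu$ be translation invariant and $\kappa$ a strictly positive table. Put $C(\nu,\kappa)=-E_\nu\log\kappa(x_0\mid x_{N_0})$ and

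$$J(\nu,\kappa)=C(\nu,\kappa)-\lim_Q\frac{L^d}{|Q|}\,H_\nu(x_{Q\cap I}\mid x_{Q\setminus I}),$$

where $Q$ runs through growing cubes. The limit is $L^d$ times a difference of two entropy densities. It exists, lies in $[0,\log2]$, and is affine in $\nu$. Hence **$J$ is affine in $\nu$.**

Let $M$ be a multiple of $L$ and put $P=M\mathbb Z^d$. Let $F\supset N_0$ be a set whose points in $P$ all precede 0 lexicographically. We claim that

$$0\le C(\nu,\kappa)-H_\nu(x_0\mid x_F)\le(M/L)^dJ(\nu,\kappa). \tag{10}$$

The middle term is the mean relative entropy of $\nu(x_0\mid x_F)$ with respect to $\kappa$, which gives the first inequality.

For the second, let $F$ be finite. Apply the chain rule to $x_{Q\cap I}$, taking first the points outside $P$ and then those of $P$ in lexicographic order. Away from the boundary of $Q$, each point of the first kind contributes at most $C$, and each point of the second kind at most $H_\nu(x_0\mid x_F)$. Thus

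$$L^{-d}(C-J)\le(L^{-d}-M^{-d})\,C+M^{-d}H_\nu(x_0\mid x_F),$$

which is (10). The case of infinite $F$ follows by martingale convergence. In particular $J\ge0$.

**Lemma 3** *Let $\nu_n\in\mathcal M$ give positive probability to all star patterns. Suppose the tables $\kappa(\nu_n)$ are bounded away from zero and $J(\nu_n,\kappa(\nu_n))\to0$. Then $\mathcal M$ contains a Markov network, and $h(\nu_n)\to h^*$.*

PROOF: Passing to subsequences, we may assume that $\nu_n\to\nu\in\mathcal M$ and $\kappa(\nu_n)\to\kappa>0$. Any finite $F\supset N_0$ with $0\notin F$ is allowed in (10) when $M$ is large. In the limit we get $\nu(x_0\mid x_F)=\kappa$. So $\nu$ is a Markov network, and $h(\nu)=h^*$ by ($*$). It remains to show that $\liminf h(\nu_n)\ge h(\nu)$.

Fix $M$. Let $Q=[0,M)^d$, and let $Q^\circ$ be the set of points whose star lies in $Q$. Let $R$ be the union of $Q\setminus Q^\circ$ and of the cubes $Q+y$ with $y\in P$ preceding 0. The chain rule over the translates of $Q$ gives

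$$M^dh(\nu_n)\ge H_{\nu_n}(x_{Q^\circ}\mid x_R).$$

For $i\in Q^\circ$, the set $(R\cup Q^\circ)\setminus\{i\}$, translated by $-i$, is allowed in (10). By Pinsker's inequality, redrawing $x_i$ from $\kappa$ changes the $\nu_n$-law of $(x_{Q^\circ},x_R)$ by $o(1)$ in total variation. The same then holds for any fixed number of sweeps of the Gibbs sampler in $Q^\circ$.

That sampler converges to $\nu(x_{Q^\circ}\mid x_{Q\setminus Q^\circ})$, uniformly in the initial configuration. Hence the mean total variation distance between this kernel and $\nu_n(x_{Q^\circ}\mid x_R)$ tends to zero. Entropy on a finite set is uniformly continuous, so

$$H_{\nu_n}(x_{Q^\circ}\mid x_R)\ \longrightarrow\ H_\nu(x_{Q^\circ}\mid x_{Q\setminus Q^\circ})\ \ge\ M^dh(\nu)-|Q\setminus Q^\circ|\log2.$$

Divide by $M^d$ and let $M\to\infty$. $\square$

PROOF OF THEOREM 4: Write $h_n=h(\mu_n)$ and $J_n=J(\mu_n,\kappa_n)$.

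Redrawing the spins of $I$ leaves the others unchanged. It makes the redrawn spins conditionally independent, each with conditional entropy $C(\mu_n,\kappa_n)$. So it raises the specific entropy by $L^{-d}J_n$. The other cosets give translates of the same measure. By affinity,

$$h_{n+1}=(1-\lambda_n)(h_n+L^{-d}J_n)+\lambda_nh_0\ \ge\ h_n+\tfrac12L^{-d}J_n-\lambda_n\log2. \tag{11}$$

Summation gives

$$\sum_{k\le n}J_k\le2L^d\log2\,\Big(1+\sum_{k\le n}\lambda_k\Big). \tag{12}$$

Assume 1. Since $\log2<1$ and $\sum\lambda_n=\infty$, inequality (12) forces $J_{n+1}<2L^d\lambda_n$ for infinitely many $n$. On the other hand $J$ is affine and nonnegative, so (9) gives

$$J_{n+1}\ge\lambda_nJ(\mu_0,\kappa_{n+1})\ge\lambda_n\Big(\alpha\log\frac1{\min\kappa_{n+1}}-\log2\Big).$$

Along these indices, therefore, $J_{n+1}\to0$ and

$$\min\kappa_{n+1}\ge\exp\big(-(2L^d+1)/\alpha\big).$$

By Lemma 3, $\mathcal M$ contains a Markov network and $\limsup h_n=h^*$. Sequences satisfying 1 exist, so the first assertion of the theorem is proved.

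Under 2, inequality (12) gives $J_n\to0$. Lemma 3, applied to a subsequence, again yields $\limsup h_n=h^*$.

By ($*$), compactness and upper semicontinuity, there are $\varepsilon_0,\alpha_0>0$ such that every $\nu\in\mathcal M$ with $h(\nu)\ge h^*-\varepsilon_0$ is $\alpha_0$-positive. Without reminders $h_n$ is nondecreasing, so this proves the last assertion.

Now let $0<\varepsilon<\varepsilon_0/2$. By Lemma 3 there is $j>0$ such that $J(\nu,\kappa(\nu))\ge j$ for all $\nu\in\mathcal M$ with $h^*-\varepsilon_0\le h(\nu)\le h^*-\varepsilon$. For large $n$ we have $\lambda_n\log2<\min(\varepsilon,\frac12L^{-d}j)$. For such $n$, (11) shows that $h_n\ge h^*-2\varepsilon$ implies $h_{n+1}\ge h^*-2\varepsilon$. Hence $h_n\to h^*$ in both cases.

Every limit point of $(\mu_n)$ thus maximizes $h$ on $\mathcal M$. By ($*$) it is a Markov network with table $\kappa^*$. Consequently $\kappa_n\to\kappa^*$. $\square$

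## 4 Conclusions

Inconsistent confidence numbers can be turned into a Markov network by local formulas [14], but those formulas need not keep the marginals. Keeping them is a global problem. For uniformly positive data on graphs of bounded degree, subexponential growth guarantees a solution with bounded potential, at every temperature. Among conditions that cover all networks over a graph, it is also necessary.

Three questions remain open here.

- We have not decided whether the CCA without reminders can degenerate on $\mathbb Z^d$ from translation invariant, uniformly positive data.
- Theorem 4 gives convergence of the confidence numbers. It gives convergence of the measures only when $\mathcal M$ contains a single Markov network.
- For inhomogeneous data on an infinite graph, Theorem 1 asserts existence only. We prove neither uniqueness of the potential nor convergence of the algorithm in that case.
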